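\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\crs}{\operatorname{cr}}
\newcommand{\leak}{\operatorname{leak}}
\newcommand{\mc}{\ensuremath{\mathsf{MinCut}}}

\title{Online Submodular $k$-Partition:\\ Advice and Regret Bounds Polylogarithmic in $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study online submodular $k$-partition. Its special cases include minimum cut, minimum $k$-cut in graphs and hypergraphs, and symmetric submodular minimization over nontrivial sets. In each of $T$ rounds an algorithm splits an $n$-element set $V$ into $k$ nonempty parts $V_1,\dots,V_k$. It then receives full access to an arbitrary submodular function $f_t$ with $f_t(\emptyset)=0$ and pays $\sum_a f_t(V_a)-f_t(V)$. We assume this loss is at most $1$ for every $k$-partition. Let $\Lambda=k^5\log^3 n\,\log(kT)$.

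A) With $O(\Lambda)$ bits of advice, a deterministic polynomial-time algorithm pays at most $O(k^2\log n)$ more than the best fixed partition. B) Without advice, a randomized algorithm has regret $O(\sqrt{\Lambda T})$, and regret $O(\sqrt{(K+1)\Lambda T})$ against partitions that change $K$ times. The standard bound is $O(\sqrt{nT\log k})$, so the dependence on $n$ improves exponentially. This algorithm takes time $2^{O(\Lambda)}$, which is quasi-polynomial for fixed $k$.

For $n\ge 8k$ and large $T$, regret $\Omega(\sqrt{kT\log(n/k)})$ is unavoidable. The upper bounds rest on a structural property of greedy orders of a submodular function.
\end{abstract}

\tableofcontents

\section{Introduction}

Banerjee and Ding \cite{BD} examined online \mc{} through advice, through regret, and through greedy orders, and they viewed submodular minimization as its natural generalization. Here the three themes become steps of one argument, which applies to every submodular function and any number of parts. A property of greedy orders gives a short advice string, and the short advice string gives small regret.

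Throughout, an algorithm plays a partition of an $n$-element set $V$ into $k$ nonempty parts in each of $T$ rounds. After it has played, a submodular function $f_t$ with $f_t(\emptyset)=0$ is revealed. The loss of $\pi=(V_1,\dots,V_k)$ is
\begin{equation}\label{eq:loss}
F_t(\pi)=\sum_{a=1}^k f_t(V_a)-f_t(V),
\end{equation}
and is assumed to be at most $1$ for all $k$-partitions. We write
\[
\Lambda=k^5\log^3 n\,\log(kT).
\]

\subsection{Competitive Analysis with Advice}

An algorithm with advice reads bits from a tape prepared by an \emph{adviser} who knows the whole input \cite{HKK}. When vertices arrive one by one and must be placed irrevocably, an optimal cut needs about $n$ bits, which amounts to being told the cut \cite{BD}.

In our model the functions arrive one by one. Writing down the best fixed partition takes about $n\log k$ bits. We show that $O(\Lambda)$ bits suffice to match its loss up to an additive $O(k^2\log n)$ (Theorem~\ref{thm:advice}). The algorithm may never learn this partition. It learns more about it only when all the simple alternatives have fallen behind.

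\subsection{Regret Analysis}

If an algorithm plays $\rho_1,\dots,\rho_T$, its regret against a sequence of $k$-partitions $\pi_1,\dots,\pi_T$ is
\[
\E\Big[\sum_{t=1}^T F_t(\rho_t)\Big]-\sum_{t=1}^T F_t(\pi_t).
\]
The regret is \emph{stationary} if all $\pi_t$ equal the best fixed partition, and \emph{non-stationary} if they may vary. For \mc{} in graphs, it is shown in \cite{BD} that the regret against the optima of the individual rounds is of the order of the total variation of the edge weights. That variation can be linear in $T$ even for independent draws from a single distribution. So it remains to ask how many rounds are needed to learn a good cut, or a good partition, when the functions fluctuate freely.

Treating every partition as an expert gives stationary regret $O(\sqrt{nT\log k})$, which says nothing until $T$ exceeds $n$. For closely related problems one cannot do better. The regret is $\Theta(\sqrt{nT})$ for unconstrained submodular minimization \cite{HK}, and also for minimum $s$--$t$ cut in graphs (see Theorem~\ref{thm:lower}).

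Our main result is that partitioning without terminals behaves differently. Its stationary regret is
\[
O(\sqrt{\Lambda T})=O\big(k^{5/2}\log^2(nT)\,\sqrt T\big)
\]
for arbitrary submodular functions (Theorem~\ref{thm:regret}). Thus $\mathrm{poly}(k,\log n)$ rounds bring the average regret below any fixed constant. We also obtain small-loss and non-stationary bounds. For $n\ge 8k$ and large $T$, the stationary bound is optimal up to a factor $k^2$ and logarithms. The algorithm runs in quasi-polynomial time for fixed $k$. We do not obtain polynomial time.

\subsection{Greedy Orders of Submodular Functions}

The reason for the difference is as follows. If elements can be moved between parts at little cost, then it is also cheap to merge those parts and cut off single elements instead. So a partition that beats every partition of this simple form must hold its elements firmly in place.

Firmly held elements can be detected. Add the elements one at a time in some order, as in the greedy algorithm of Edmonds \cite{Ed}, and record which additions lower the marginal value of a given element $v$. We show that, after moving a few elements to the two ends of the order, the remaining additions that matter to $v$ come mostly from its own part. A short message then either identifies the part of $v$ or supplies another element of that part (Theorem~\ref{thm:decode}).

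\section{Results Under Competitive Analysis}

\subsection{Problem Definition and Notations}

Let $2\le k\le n$. Logarithms are binary unless written $\ln$. We write $X+v$ and $X-v$ for adding and removing an element, and we identify $v$ with $\{v\}$. All set functions vanish on $\emptyset$. A function $f$ is \emph{submodular} if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. It need not be symmetric, monotone or nonnegative.

A \emph{$k$-partition} has exactly $k$ nonempty parts. We write $F$ for the loss defined from $f$ as in \eqref{eq:loss}. It is nonnegative by submodularity. An \emph{instance} is a sequence $f_1,\dots,f_T$ of submodular functions on $V$, fixed in advance, with $F_t(\pi)\le1$ for every $t$ and every $k$-partition $\pi$. The algorithm knows $n,k,T$, and it can evaluate $f_t$ on any set once it has played round $t$. Running time counts evaluations and arithmetic operations.

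Here are three examples, each up to scaling.
\begin{enumerate}
\item In a weighted graph or hypergraph, let $f(X)$ be minus the weight of the edges contained in $X$. Then $F(\pi)$ is the weight of the $k$-cut.
\item If $g$ is symmetric and submodular, $k=2$ and $f=g/2$, then $F(\pi)=g(V_1)$.
\item If $f$ is the joint entropy of a family of random variables, then $F(\pi)$ is the total correlation between the $k$ groups.
\end{enumerate}

For pairwise disjoint $X,Y,W$ put
\[
f(X\mid W)=f(X\cup W)-f(W),\qquad I(X;Y\mid W)=f(X\mid W)-f(X\mid W\cup Y).
\]
The function $f(\cdot\mid W)$ is submodular, and $f(X\mid W)$ does not increase when $W$ grows. The quantity $I$ is nonnegative, symmetric in $X$ and $Y$, and nondecreasing in each of them. It obeys the chain rule
\[
I(X;Y\cup Y'\mid W)=I(X;Y\mid W)+I(X;Y'\mid W\cup Y).
\]

Given a partition $\pi=(V_1,V_2,\dots)$ and disjoint sets $U,W$, define the \emph{crossing value}
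\[
\crs(U\mid W)=\sum_a f(V_a\cap U\mid W)-f(U\mid W)\ \ge\ 0 .
\]
For $w\in U\cap V_d$, expanding the definitions gives
\begin{align}
\crs(U\mid W)-\crs(U-w\mid W+w)&=\sum_{b\ne d} I(w;V_b\cap U\mid W),\label{eq:contract}\\
\crs(U\mid W)-\crs(U-w\mid W)&=I\big(w;\,U\setminus V_d\bigm| W\cup((V_d\cap U)-w)\big).\label{eq:delete}
\end{align}

\subsection{Related Work}

Sublinear stationary regret for graph cuts follows from the method of Kalai and Vempala \cite{KV}. Hazan and Kale \cite{HK} treated unconstrained submodular losses, and Jegelka and Bilmes \cite{JB} treated submodular losses over combinatorial structures. Hazan, Kale and Shalev-Shwartz \cite{HKS} gave an efficient algorithm for online maximum cut. All these bounds grow polynomially with $n$. For the problem studied here, even with $k=2$, the best bound we know in the literature is the $O(\sqrt{nT\log k})$ of Hedge \cite{FS}.

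Offline, polynomial algorithms for submodular $k$-partition were found for $k=2$ in \cite{Qu}, for $k=3$ in \cite{OFN}, and for $k=4$ in \cite{HLMSX}. For graph and hypergraph $k$-cut with fixed $k$, one approach recovers a part from a few guessed vertices \cite{GH,CC}. Another uses random contraction \cite{KS,CXY,CCZ}. We use both guessing and contraction. In graphs one can also exploit the small number of near-minimum cuts \cite{KS}. That is not possible here, since one hyperedge containing all of $V$ gives every partition the same loss. Oum and Soko\l{}owski \cite{OS} give a compact encoding of all cuts of small value of an integer-valued symmetric submodular function. Theorem~\ref{thm:decode} is similar in spirit, but concerns real values.

Several other ingredients are borrowed. Turning every possible hint into an expert is due to Ben-David, P\'al and Shalev-Shwartz \cite{BPS}. Describing a superset of an unknown set by a few of its members is the idea of containers \cite{BMS,ST}. The telescoping sum in Lemma~\ref{lem:leak} follows the pinning arguments of \cite{Mo,RT}. The use of the minimax theorem followed by a majority vote follows Moran and Yehudayoff \cite{MY}.

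\subsection{Adversarial Functions and Advice Complexity}

\begin{theorem}\label{thm:advice}
There is a deterministic online algorithm, running in time polynomial in $n$ and $T$, with the following property. For every instance and every $k$-partition $\pi$ there is an advice string of $O(\Lambda)$ bits on which its plays $\rho_1,\dots,\rho_T$ satisfy
\[
\sum_{t=1}^T F_t(\rho_t)\le\sum_{t=1}^T F_t(\pi)+O(k^2\log n).
\]
On this string the algorithm changes its partition $O(k^2\log n)$ times.
\end{theorem}

We need the following structural result, which is proved in Section~\ref{sec:greedy}.

\begin{theorem}\label{thm:decode}
There is a deterministic decoder with the following property. It is given an ordered set $U$ of at most $n$ elements, access to a submodular function $h$ on $U$, a number $\tau>0$, an integer $\kappa\ge1$, and a message. It runs in time polynomial in $n$ and $\kappa$. Let $\pi$ be any partition of $U$ with
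\[
\sum_{X\in\pi}h(X)-h(U)\le\kappa\tau,
\]
and let $A$ be a part of $\pi$. Then on some message of $O(\kappa\log^2n)$ bits the decoder outputs
\begin{itemize}
\item a set $W'\subseteq U$ of size $O(\kappa\log n)$,
\item a set $A'\subseteq A$, and
\item a collection of pairs of distinct elements, each pair inside one part of $\pi$,
\end{itemize}
such that every $v\in A\setminus W'$ with $h(v\mid W')-h(v\mid A-v)\ge\tau$ belongs to $A'$ or to one of the pairs.
\end{theorem}

\subsubsection{States and Candidates}

Fix $\pi=(V_1,\dots,V_k)$. What the algorithm knows about $\pi$ is recorded in a \emph{state}. A state consists of a partition of $V$ into \emph{blocks}, each inside one part of $\pi$, together with \emph{containers} $C_1,\dots,C_k$. Each $C_a$ is a union of blocks and contains $V_a$.

For $a\ne b$ let $N_{ab}$ be the number of blocks in $V_a\cap C_b$. The \emph{potential} of the state is
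\[
\sum_{a\ne b}\lceil\log(N_{ab}+1)\rceil ,
\]
where the sum is over ordered pairs. Only the adviser knows these numbers.

A state is \emph{clean} if $N_{ab}\ge1$ whenever $a\ne b$ and $C_a\cap C_b\ne\emptyset$. If $(a,b)$ violates this, the adviser can name it and the algorithm can replace $C_a$ by $C_a\setminus C_b$, which still contains $V_a$. Each such step makes one more pair of containers disjoint. Hence any state can be cleaned with $O(k^2\log k)$ bits, without raising the potential.

The \emph{overlap graph} on $\{1,\dots,k\}$ joins $a$ and $b$ when $C_a\cap C_b\neq\emptyset$. For a connected component $J$ put $V_J=\bigcup_{a\in J}V_a$. A block in $C_a\cap V_b$ lies in $C_a\cap C_b$, so $V_J=\bigcup_{a\in J}C_a$. In particular the algorithm knows $V_J$.

A \emph{candidate} is a partition obtained as follows. For each component $J$, choose $|J|-1$ blocks of $V_J$, make each of them a part, and make the remainder of $V_J$ one more part. Since $V_J$ has at least $|J|$ blocks, candidates exist and are $k$-partitions. Naming one takes $O(k\log n)$ bits.

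\subsubsection{Improving a State}

\begin{lemma}\label{lem:improve}
Consider a clean state for $\pi$. Let $f$ be submodular with $F\le T$ on all $k$-partitions, and suppose that $F(\rho)>F(\pi)+1$ for every candidate $\rho$. Then from the state, access to $f$, and $O(k^3\log^2n\,\log(kT))$ bits of advice, one can compute in polynomial time a clean state for $\pi$ with smaller potential.
\end{lemma}

\begin{proof}
The difference $F(\rho)-F(\pi)$ is a sum of at most $k$ terms, one per component, and the choices in different components are independent. So there is a component $J$ such that every set $Z$ of $|J|-1$ blocks of $V_J$ satisfies
\begin{equation}\label{eq:gap}
\sum_{u\in Z}f(u)+f(V_J\setminus Z)-\sum_{b\in J}f(V_b)>\frac1k .
\end{equation}
Necessarily $|J|\ge2$. The adviser names $J$, and the algorithm fixes a spanning tree $\Gamma$ of the overlap graph on $J$. An \emph{arc} is an edge of $\Gamma$ with either orientation. For the rest of the proof the blocks of $V_J$ are treated as elements.

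The procedure shrinks the containers, records pairs of elements known to lie in the same part, and grows a set $W$. To \emph{label} an element of $V_a$ means to remove it from all containers other than $C_a$. An element is \emph{open for the arc $(a,b)$} if it lies in $V_a\cap C_b$ and in no recorded pair. A labeled element is never open, and an element that stops being open for an arc never becomes open for it again. For $v\in V_a\setminus W$ define
\[
x_W(v)=f(v\mid W)-f(v\mid V_a-v).
\]
This quantity does not increase when $W$ grows.

The procedure is Algorithm~\ref{alg:improve}. All tests and choices that depend on $\pi$ are made by the adviser, who sends their outcomes.

\begin{algorithm}[ht]
\caption{Improving a state}\label{alg:improve}
\begin{algorithmic}[1]
\STATE $W\leftarrow\emptyset$.
\WHILE{every arc has an open element}
\STATE For each arc $(b,b')$ let $u_{bb'}$ be an open element minimizing $x_W$. Let $\xi$ be the largest of these minima, attained on an arc leaving $a$.
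\STATE Root $\Gamma$ at $a$ and let $p(b)$ be the parent of $b$. Put $u_b=u_{b\,p(b)}$ and $Z=\{u_b:b\in J-a\}$. Let $\tau$ be the power of two in $(\xi/4,\xi/2]$. The adviser sends $a$, $Z$ and $\tau$.
\STATE Apply Theorem~\ref{thm:decode} to $U=V_J\setminus(W\cup Z)$, $h=f(\cdot\mid W)$, the restriction of $\pi$ to $U$, $A=V_a\setminus W$ and $\kappa=4k$. Record the pairs and label the elements of $A'$.
\FOR{each $w\in W'$ in turn}
\STATE Label $w$.
\FOR{each $b\in J$ with $V_b\not\subseteq W+w$}
\STATE The adviser names a \emph{witness} $r\in V_b\setminus(W+w)$ maximizing $I(w;r\mid W)$. Label $r$.
\STATE Remove from $C_b$ all $v\notin W+w$ with $I(w;v\mid W)>I(w;r\mid W)$.
\ENDFOR
\STATE $W\leftarrow W+w$.
\ENDFOR
\ENDWHILE
\STATE Merge each connected component of the recorded pairs into one block. Keep it in $C_b$ exactly when all its members are in $C_b$. Clean the state.
\end{algorithmic}
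\end{algorithm}

The inclusions $V_b\subseteq C_b$ are preserved, because witnesses are maximizers. The first claim shows that $\tau$ is well defined and that Theorem~\ref{thm:decode} applies.

\medskip\noindent\textbf{Claim 1.} In every iteration, $\xi>1/k^2$ and $\crs(U\mid W)\le k\xi\le4k\tau$.

\smallskip
Let $w_1,\dots,w_m$ be the elements of $W$ in the order of insertion, and let $W_j=\{w_1,\dots,w_j\}$. The elements of $Z$ are open, so none of them is in $W$ or is a witness. Put
\[
\Delta_j=\sum_{b\in J-a}x_{W_j}(u_b)-\crs\big(V_J\setminus(W_j\cup Z)\bigm| W_j\big).
\]
The $u_b$ lie in distinct parts, and $x_\emptyset(u_b)=f(u_b)+f(V_b-u_b)-f(V_b)$. Hence $\Delta_0$ equals the left side of \eqref{eq:gap}, and $\Delta_0>1/k$.

Suppose $w_j\in V_d$. By \eqref{eq:contract},
\begin{equation}\label{eq:step}
\begin{split}
\Delta_j-\Delta_{j-1}={}&\sum_{b\in J-d}I\big(w_j;V_b\setminus(W_{j-1}\cup Z)\bigm| W_{j-1}\big)\\
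&-\sum_{b\in J-a}I(w_j;u_b\mid W_{j-1}).
\end{split}
\end{equation}
Every $V_b$ with $b\in J$ still has an open element, so a witness $r_b\in V_b$ was named when $w_j$ was inserted. Let $\theta_b=I(w_j;r_b\mid W_{j-1})$. Since $r_b\notin W_{j-1}\cup Z$, the first sum in \eqref{eq:step} is at least $\sum_{b\in J-d}\theta_b$.

The element $u_b$ still lies in both $C_b$ and $C_{p(b)}$. Thus the second sum is at most
\[
\sum_{\{b,b'\}\in\Gamma}\min(\theta_b,\theta_{b'}).
\]
Assign each edge of $\Gamma$ to its end farther from $d$. This is a bijection onto $J-d$, so the second sum is at most $\sum_{b\in J-d}\theta_b$. Therefore $\Delta_j\ge\Delta_{j-1}$, and
\[
\frac1k<\Delta_m\le(|J|-1)\,\xi-\crs(U\mid W).
\]
Crossing values are nonnegative, so Claim 1 follows.

\medskip\noindent\textbf{Claim 2.} There are $O(k\log(kT))$ iterations.

\smallskip
For $v\in V_a$ we have $x_\emptyset(v)\le f(v)+f(V-v)-f(V)$. This is at most the loss of any $k$-partition having $v$ as a part. Such a partition exists, so $\xi\le T$ always.

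Consider an iteration with root $a$, and let $W$ denote the set at its start. Suppose $v\in V_a$ is open for some arc at its end. Then $v\in A\setminus W'$, and $v$ is neither in $A'$ nor in a pair. Since $V_a-v\subseteq W\cup(A-v)$, Theorem~\ref{thm:decode} gives
\[
x_{W\cup W'}(v)\le h(v\mid W')-h(v\mid A-v)<\tau\le\xi/2 .
\]
So in the next iteration with root $a$, the value of $\xi$ is less than half of the present one. As $1/k^2<\xi\le T$, each root occurs $O(\log(kT))$ times. This proves Claim 2.

\medskip
When the loop ends, some arc $(a,b)$ has no open element. At the start $N_{ab}\ge1$, because the state was clean. After merging, every block of $V_a\cap C_b$ consists of at least two of the blocks originally counted by $N_{ab}$. Hence $N_{ab}$ drops to at most $\lfloor N_{ab}/2\rfloor$, and $\lceil\log(N_{ab}+1)\rceil$ drops by at least one. None of the other counts increases. So the potential decreases.

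It remains to count bits. In one iteration the decoder's message has $O(k\log^2n)$ bits. Each of the $O(k\log n)$ elements of $W'$ needs its label and at most $k$ witnesses. Apart from $\tau$, an iteration therefore uses $O(k^2\log^2n)$ bits. For each root the exponents of $\tau$ decrease within a range of length $O(\log(kT))$. Sending their differences in unary takes $O(k\log(kT))$ bits in all. Claim 2 now gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:advice}]
Start with singleton blocks and $C_1=\dots=C_k=V$. This state is clean, and its potential is at most $D=k(k-1)\lceil\log(n+1)\rceil$.

The rounds are divided into phases. Suppose a phase starts at round $t_0$. It ends at the first $t_1\ge t_0$ such that
\[
\sum_{t=t_0}^{t_1}F_t(\rho)>\sum_{t=t_0}^{t_1}F_t(\pi)+1\qquad\text{for every candidate }\rho,
\]
or at $t_1=T$ if there is no such round. By minimality, some candidate loses at most $1$ more than $\pi$ on rounds $t_0,\dots,t_1-1$. It loses at most $2$ more on the whole phase. At the start of the phase the adviser names $t_1$ and this candidate, and the algorithm plays it throughout.

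If $t_1<T$, the algorithm then applies Lemma~\ref{lem:improve} to $f=\sum_{t=t_0}^{t_1}f_t$, which it can now evaluate. The potential is a nonnegative integer and decreases each time, so there are at most $D+1$ phases. The excess loss is at most $2(D+1)$. The advice has $(D+1)\cdot O(k^3\log^2n\,\log(kT))=O(\Lambda)$ bits.
\end{proof}

\section{$k$-Partition Under Stationary and Non-stationary Regret}

We now remove the adviser, using the following guarantee for Hedge \cite{FS}. Given $N$ experts with losses in $[0,1]$ and a number $\tilde L>0$, Hedge has expected loss at most
\[
L_i+\sqrt{2\tilde L\ln N}+\ln N
\]
for every expert $i$ whose total loss $L_i$ is at most $\tilde L$.

\begin{theorem}[Upper bound]\label{thm:regret}
Given an integer $K\ge0$ and a number $L\ge0$, there is a randomized algorithm without advice whose regret on every instance is
\[
O\Big(\sqrt{(K+1)\Lambda L}+(K+1)\Lambda\Big)
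\]
against every sequence of $k$-partitions that changes at most $K$ times and has total loss at most $L$. Its running time is $2^{O((K+1)\Lambda)}$. With $L=T$ the regret is $O(\sqrt{(K+1)\Lambda T})$. In particular, stationary regret $O(\sqrt{\Lambda T})$ is achievable.
\end{theorem}

\begin{proof}
Consider an algorithm with advice that is told the at most $K$ rounds at which the sequence changes, and that runs the algorithm of Theorem~\ref{thm:advice} afresh on each segment. It needs at most $\ell=O((K+1)\Lambda)$ bits. With the right bits, it loses at most $D'=O((K+1)k^2\log n)$ more than the sequence.

Make one expert for each string in $\{0,1\}^\ell$. The expert simulates this algorithm with that string as advice. If the simulation is undefined, exceeds its time bound, or fails to produce a $k$-partition, the expert plays a fixed $k$-partition from then on. Its play in round $t$ depends only on its string and on $f_1,\dots,f_{t-1}$, so Hedge can follow it.

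Run Hedge with $N=2^\ell$ and $\tilde L=L+D'$. Since $D'=O((K+1)\Lambda)$, the first bound and the running time follow. For $L=T$ the additive term can be dropped, because the regret never exceeds $T$.
\end{proof}

The next consequence places the variational budget on the \emph{expected} losses, as in \cite{BGZ}. Unlike a budget on the realized weights, it is not consumed by noise.

\begin{corollary}\label{cor:budget}
Let the instance be random and independent of the algorithm's coins, and put $\bar F_t=\E F_t$. Suppose we are given $\mathcal V\in(0,T]$ with
\[
\sum_{t<T}\max_\pi|\bar F_{t+1}(\pi)-\bar F_t(\pi)|\le\mathcal V .
\]
Then there is an algorithm with
\[
\E\Big[\sum_tF_t(\rho_t)\Big]-\sum_t\min_\pi\bar F_t(\pi)=O\Big(\sqrt{\Lambda T}+(\Lambda\mathcal V)^{1/3}T^{2/3}\Big).
\]
\end{corollary}

\begin{proof}
Cut the rounds into $\lceil T/m\rceil$ intervals of length at most $m$, where $m\le T$. On each interval, compare with a minimizer of its first $\bar F_t$. In every round of the interval, the expected loss of this partition exceeds the minimum by at most twice the variation within the interval. By Theorem~\ref{thm:regret} the quantity to be bounded is $O(T\sqrt{\Lambda/m}+m\mathcal V)$. Take $m=\min\{T,\lceil(T\sqrt\Lambda/\mathcal V)^{2/3}\rceil\}$.
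\end{proof}

Part (i) of the next theorem shows that a power of $k$ and a power of $\log n$ are both necessary. Part (ii) is a standard argument, included to show that the absence of terminals is essential.

\begin{theorem}[Lower bound]\label{thm:lower}
(i) Let $n\ge8k$, and let $T$ be sufficiently large in terms of $n$ and $k$. Every algorithm has stationary regret $\Omega(\sqrt{kT\log(n/k)})$ on some instance of hypergraph $k$-cut with one unit hyperedge per round.

(ii) Let $k=2$ and $T\ge n\ge3$, and require both the algorithm and the comparator to separate two given elements. Every algorithm has stationary regret $\Omega(\sqrt{nT})$ on some instance with at most one unit graph edge per round.
\end{theorem}

\begin{proof}
(i) Put $d=k-1$ and $p=1/(2d)$, and fix $r\in V$. In each round, independently, the hyperedge $e$ contains $r$ and contains every other element independently with probability $p$. A $k$-partition has at least $d$ elements outside the part of $r$. So every algorithm has expected loss at least $\mu=1-(1-p)^d$ per round. For a $d$-set $Z\subseteq V-r$, the partition that cuts off the elements of $Z$ as singletons has loss $X_Z=\mathbf 1[e\cap Z\ne\emptyset]$, whose mean is exactly $\mu$.

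Take $d$ disjoint groups of $q=\lfloor(n-1)/d\rfloor\ge\lfloor n/k\rfloor\ge8$ elements of $V-r$. Consider the $q^d$ sets with one element from each group. For each of them, at most $2^dq^{d/2}$ of the sets differ from it in fewer than $d/2$ groups. A greedy choice therefore gives a family $\mathcal Z$ of at least $(q/4)^{d/2}$ sets with $|Z'\setminus Z|\ge d/2$ for distinct $Z,Z'\in\mathcal Z$. For such sets,
\[
\E(X_Z-X_{Z'})^2=2(1-p)^d\big(1-(1-p)^{|Z'\setminus Z|}\big)\ge1-e^{-1/4}.
\]

As $T\to\infty$, the vector $\big(T^{-1/2}\sum_t(\mu-X_{Z,t})\big)_{Z\in\mathcal Z}$ converges in distribution to a centered Gaussian vector with the same covariance. The expected maximum converges as well, since second moments are bounded. Sudakov's inequality \cite{LT} states that a centered Gaussian vector with $N$ coordinates at pairwise $L_2$ distance at least $\epsilon$ has expected maximum $\Omega(\epsilon\sqrt{\log N})$. Hence for large $T$ the expected regret is $\Omega(\sqrt{T\log|\mathcal Z|})=\Omega(\sqrt{kT\log(n/k)})$. Some fixed instance attains at least this value.

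(ii) Devote $m=\lfloor T/(n-2)\rfloor$ rounds to each nonterminal $v$. In each of them, join $v$ to one of the two terminals, chosen by a fair coin. Use the zero function in the remaining rounds. Every algorithm has expected loss $m/2$ on the rounds of $v$. Placing $v$ with its more frequent terminal has expected loss $m/2-\Omega(\sqrt m)$. Summing over $v$ gives the bound.
\end{proof}

\section{Greedy Orders of Submodular Functions}\label{sec:greedy}

This section proves Theorem~\ref{thm:decode}. Here $I$ and $\crs$ refer to the function $h$ and the partition $\pi$ of $U$. Put $c=\kappa\tau$ and $B=U\setminus A$. By submodularity,
\begin{equation}\label{eq:AB}
I(A;B\mid\emptyset)\le\crs(U\mid\emptyset)\le c .
\end{equation}

\subsection{Definitions and Preliminaries}

Fix an order of $U$. For $X\subseteq U$ let $X_{<z}$ be the set of elements of $X$ that precede $z$, and let $U_{\le z}=U_{<z}+z$. For distinct $z,v\in U$ define the \emph{drop}
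\[
m(z,v)=I(z;v\mid U_{<z}-v)=h(v\mid U_{<z}-v)-h(v\mid U_{\le z}-v)\ \ge\ 0 .
\]
It is the amount by which adding $z$ lowers the marginal value of $v$. Let $m^*(z)$ be the largest $m(z,v)$ over all $v$ outside the part of $z$, or $0$ if there is no such $v$.

\begin{lemma}\label{lem:drops}
For every order, $\sum_{z\in U}m^*(z)\le2c$.
\end{lemma}

\begin{proof}
Let $v$ lie outside the part of $z$. If $v$ comes after $z$, then \eqref{eq:contract} and the monotonicity of $I$ give
\[
m(z,v)\le\crs(U\setminus U_{<z}\mid U_{<z})-\crs(U\setminus U_{\le z}\mid U_{\le z}).
\]
If $v$ comes before $z$, then \eqref{eq:delete} and the chain rule give
\[
m(z,v)\le\crs(U_{\le z}\mid\emptyset)-\crs(U_{<z}\mid\emptyset).
\]
Both right sides are nonnegative and do not depend on $v$. Each sums over $z$ to $\crs(U\mid\emptyset)\le c$.
\end{proof}

Let $s=200\kappa$. A \emph{layout} consists of disjoint sets $A^-,A^+\subseteq A$ and $B^-,B^+\subseteq B$, each of size at most $s$. Their elements are \emph{pinned}, and $M$ denotes the set of all other elements. The layout defines the order
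\[
B^-,\quad A^-,\quad M,\quad A^+,\quad B^+,
\]
where each of the five sets is listed in the given order of $U$. With drops taken in this order, put
\[
\leak(v)=
\begin{cases}
\sum_{z\in B\cap M}m(z,v)&\text{if }v\in A\cap M,\\[2pt]
\sum_{z\in A}m(z,v)&\text{if }v\in B\cap M,\\[2pt]
0&\text{if $v$ is pinned.}
\end{cases}
\]

\begin{lemma}\label{lem:leak}
There is a distribution on layouts with $\E\leak(v)\le c/s$ for every $v\in U$.
\end{lemma}

\begin{proof}
There are finitely many layouts. By the minimax theorem it is enough to find, for each distribution $p$ on $U$, a random layout with $\E\leak(v)\le c/s$ when $v$ is drawn independently from $p$.

Draw $v_1,\dots,v_s$ independently from $p$ conditioned on $A$, and draw $i$ uniformly from $\{1,\dots,s\}$. Put
\[
A^-=\{v_1,\dots,v_{i-1}\},\qquad A^+=\{v_{i+1},\dots,v_s\}\setminus A^- .
\]
If $p(A)=0$, leave both sets empty. Construct $B^-$ and $B^+$ independently in the same way from $p$ conditioned on $B$. The element $v_i$ is independent of the layout and has distribution $p$ conditioned on $A$. So for this side it suffices to show $\E\leak(v_i)\le c/s$.

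Fix $B^-$, $B^+$ and $v_1,\dots,v_s$, and let $S_i=\{v_1,\dots,v_i\}$. For $z\in B\cap M$, the set $X_z=U_{<z}\setminus S_s$ does not depend on $i$. If $v_i$ is not pinned, then $U_{<z}-v_i=X_z\cup S_{i-1}$. Thus in the layout with index $i$,
\[
\leak(v_i)\le\sum_{z\in B\cap M}\big(h(z\mid X_z\cup S_{i-1})-h(z\mid X_z\cup S_i)\big).
\]
This also holds when $v_i$ is pinned, since the right side is nonnegative.

Now sum over $i$. The terms for a given $z$ telescope to $h(z\mid X_z)-h(z\mid X_z\cup S_s)$. We have $B_{<z}\subseteq X_z$ and $X_z\cup S_s\subseteq B_{<z}\cup A$. So by \eqref{eq:AB} the total is at most
\[
\sum_{z\in B}\big(h(z\mid B_{<z})-h(z\mid B_{<z}\cup A)\big)=h(B)-h(B\mid A)\le c .
\]
The average over $i$ is therefore at most $c/s$.

For the other side, fix $A^-$, $A^+$ and the sample from $B$, and let $v_i$ and $S_i$ now refer to that sample. Every $z\in A$ comes after $B^-$ and before $B^+$. Hence $X_z=U_{<z}\setminus S_s$ again does not depend on $i$, and $U_{<z}-v_i=X_z\cup S_{i-1}$ when $v_i$ is not pinned. The same telescoping, with $z$ ranging over $A$, gives a total of at most $h(A)-h(A\mid B)\le c$.
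\end{proof}

\subsection{The Decoder}

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
The message describes several \emph{trials}. We analyze one random trial and then fix a good list of them. Let $\delta=\tau/20$, so that $c/s=\delta/10$.

Draw a layout from Lemma~\ref{lem:leak}. Fix a prime $q\in[n,2n]$ and identify the elements of $U$ with distinct residues modulo $q$. Independently draw uniform residues $\alpha,\beta$, and give each $z$ the threshold
\[
\theta_z=\frac{\delta}{q}\big(1+((\alpha z+\beta)\bmod q)\big).
\]
The thresholds are pairwise independent. Say that $z$ \emph{points to} $v$ if $m(z,v)\ge\theta_z$. For any number $y\ge0$,
\begin{equation}\label{eq:threshold}
\Pr[\theta_z\le y]=\min\{1,\lfloor qy/\delta\rfloor/q\}\le y/\delta .
\end{equation}

Call $z$ \emph{bad} if it points to an element outside its own part. By Lemma~\ref{lem:drops} and \eqref{eq:threshold}, the expected number of bad elements is at most $2c/\delta=40\kappa$. The trial is \emph{void} if there are more than $400\kappa$ of them. This has probability at most $1/10$.

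The trial \emph{fails for $v$} if it is void or if one of the following holds.
\begin{enumerate}
\item[(a)] $v\in B\cap M$, and some element of $A$ points to $v$.
\item[(b)] $v\in A\cap M$ and $h(v\mid B^-)-h(v\mid A-v)\ge\tau$, but no element of $A$ points to $v$.
\end{enumerate}

\noindent\textbf{Claim.} For every $v\in U$, the trial fails for $v$ with probability less than $1/3$.

\smallskip
By \eqref{eq:threshold}, event (a) has probability at most $\E\leak(v)/\delta\le1/10$.

For (b), Markov's inequality gives $\Pr[\leak(v)>\delta]\le1/10$. Fix a layout in which $v\in A\cap M$, $\leak(v)\le\delta$ and $h(v\mid B^-)-h(v\mid A-v)\ge\tau$. The drops $m(z,v)$ over all $z\ne v$ in $A^-\cup M\cup A^+$ telescope, and so
\begin{align*}
\sum_{z\in A-v}m(z,v)+\leak(v)&=h(v\mid B^-)-h\big(v\mid (U\setminus B^+)-v\big)\\
&\ge h(v\mid B^-)-h(v\mid A-v)\ \ge\ 20\delta .
\end{align*}
Hence $\sum_{z\in A-v}m(z,v)\ge19\delta$. If one of these drops is at least $\delta$, its element certainly points to $v$. Otherwise, by \eqref{eq:threshold}, the number of elements of $A$ pointing to $v$ has mean at least $19-n/q\ge18$. By pairwise independence its variance is at most its mean, so it is zero with probability at most $1/18$. The failure probability is thus at most $\frac1{10}+\frac1{10}+\frac1{18}<\frac13$, as claimed.

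\medskip
Take $R=\lceil18\ln(2n)\rceil$ independent trials. By Hoeffding's inequality, the probability that at least half of them fail for a given $v$ is at most $e^{-R/18}\le1/(2n)$. We can therefore fix $R$ trials such that, for every $v\in U$, fewer than half fail for $v$.

For each trial the message gives the four sets of the layout, the residues $\alpha,\beta$, and whether the trial is void. If it is not void, the message also lists the bad elements and says which of them are in $A$. This takes $O(\kappa\log n)$ bits per trial and $O(\kappa\log^2n)$ bits in all.

The decoder computes the drops and thresholds of every trial that is not void. Whenever $z$ points to $v$ in such a trial, it acts as follows.
\begin{itemize}
\item If $z$ is not bad, it outputs the pair $\{z,v\}$.
\item If $z$ is bad and belongs to $A$, it \emph{flags} $v$ in this trial.
\end{itemize}
It lets $W'$ be the set of elements pinned in at least one trial. It lets $A'$ be the set of elements outside $W'$ that are flagged in more than $R/2$ trials.

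We have $|W'|\le4sR=O(\kappa\log n)$. Every output pair lies in one part, by the definition of bad elements. An element of $B\setminus W'$ is flagged only in trials that fail for it, so $A'\subseteq A$.

Finally, let $v\in A\setminus W'$ satisfy $h(v\mid W')-h(v\mid A-v)\ge\tau$. In every trial $v\in M$ and $B^-\subseteq W'$, so $h(v\mid B^-)-h(v\mid A-v)\ge\tau$. Hence more than half of the trials are not void and have an element of $A$ pointing to $v$. In each of them $v$ is paired or flagged. If $v$ is never paired, then $v\in A'$.
\end{proof}

\noindent\textsc{Remarks.} 1. The decoder and the algorithm of Theorem~\ref{thm:advice} run in polynomial time. The only superpolynomial step is the enumeration of advice strings in Theorem~\ref{thm:regret}. We leave open whether the same regret can be achieved in polynomial time for every fixed $k$.

2. The upper bound of Theorem~\ref{thm:regret} and the lower bound of Theorem~\ref{thm:lower}(i) differ by $k^2$ and by logarithmic factors. We have not determined the right exponents.

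\end{document}
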